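# Convergence and Exponential Slowdown of the Simple Multicanonical Recursion

Claude

*Autonomous unpublished manuscript*

The simple multicanonical recursion multiplies the estimated density of states by the histogram of a run plus a prior count $\alpha$. We study it on finite phase spaces with $m$ levels, without assuming that any run reaches equilibrium. For every irreducible system and fixed $\alpha>0$, it converges in probability when prescribed run lengths tend to infinity. In the worst case it is nevertheless exponentially slow. We construct a system with local moves whose exactly weighted chain has relaxation time $\tau=O(m^4)$, and on which the recursion with fixed $\alpha$, flat initial weights and no thermalization needs $e^{\Omega(m)}$ steps under every rule for ending the runs. For fixed $m$ and $\alpha$, with restarts allowed, the worst-case critical run length is $\tau^{m+o(1)}$. A prior count of order $m\tau$, times a logarithmic factor, gives polynomial running time.

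**KEY WORDS:** Multicanonical algorithm; flat histogram; convergence; prior count; relaxation time.

## 1. INTRODUCTION

The multicanonical algorithm [1,2] learns its weights by alternating between a simulation and a division by the resulting histogram. Flat histogram algorithms whose logarithmic weights are updated *linearly* in the histogram have a convergence theory. It includes Liang's theorem [3] on contour Monte Carlo (CMC) and later work [5–8] on the Wang–Landau algorithm [4] and its relatives. For the multicanonical recursion, Liang gave an informal argument in which each histogram is replaced by its equilibrium value. We know of no proof for actual Metropolis runs.

Instabilities of the recursion have been reported and attributed to poor statistics or poor equilibration [9–11]. One might expect them to disappear when the runs are much longer than the relaxation time $\tau$ of the chain with the exact weights. In this paper we prove that the recursion converges, and we show that this expectation is false in general. The phase space is finite throughout.

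- **Convergence.** We give a finite-sample error bound for every irreducible system. It applies when the run length exceeds an explicit threshold, which is exponential in the number $m$ of levels for small prior counts and polynomial for large ones (Theorem 1 and Corollary 2).
- **Exponential slowdown.** For a fixed prior count and runs without thermalization, there is a system with $\tau=O(m^4)$ on which no rule for choosing the run lengths, adaptive or not, learns the weights from a flat start in polynomial time (Theorem 3).
- **Equilibration and damping.** Suppose that every run starts in exact equilibrium. From suitable initial weights, the exponent $m$ in the threshold is attained (Theorem 4). Damping the updates can leave the estimates permanently wrong, even for runs exponentially longer than $\tau$ (Theorem 5).

Section 2 defines the recursion, Section 3 discusses its convergence, and Section 4 describes the examples. The formal statements and proofs are in the Appendix.

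## 2. THE MULTICANONICAL RECURSION

Let the finite phase space $\mathcal X$ be partitioned into nonempty levels $E_1,\dots,E_m$, with $m\ge2$. Given a positive function $\psi$, the goal is to estimate $g_i=\sum_{x\in E_i}\psi(x)$ up to a common factor. For $\psi\equiv1$ this is the density of states.

For $\theta\in\mathbb R^m$, write $\theta(x)=\theta_i$ when $x\in E_i$, and let
$$f_\theta(x)\propto\psi(x)e^{-\theta(x)}.$$
Fix an irreducible proposal kernel $q$ such that $q(x,y)>0$ if and only if $q(y,x)>0$. Let $P_\theta$ be the Metropolis–Hastings kernel with proposal $q$ and target $f_\theta$. Iteration $t=0,1,\dots$ has two steps.

(a) **(Run)** Generate $L_t$ consecutive configurations of a chain with kernel $P_{\theta^{(t)}}$. Let $C_i^{(t)}$ be the number of them that lie in $E_i$.

(b) **(Update)** With a prior count $\alpha_t>0$, set
$$\theta_i^{(t+1)}=\theta_i^{(t)}+\log\bigl(1+C_i^{(t)}/\alpha_t\bigr),\qquad i=1,\dots,m.\tag{1}$$

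Up to an irrelevant constant, (1) is Eq. (9) of [3] with equal prior counts. The experiments there use $\alpha=0.1$. A version of the same recursion is used in large parallel simulations [11].

We call the runs *continued* if each proceeds from the last configuration of the preceding run, with no samples discarded. This is common in serial implementations [11]. We call them *equilibrated* if each begins with a fresh exact sample from $f_{\theta^{(t)}}$.

The exact weights are $\theta_i^*=\log g_i$. We measure the error by
$$\Delta_t=\max_i(\theta_i^{(t)}-\theta_i^*)-\min_i(\theta_i^{(t)}-\theta_i^*).$$
The *ideal chain* $P_{\theta^*}$ has stationary distribution $\mu=f_{\theta^*}$, and $\mu(E_i)=1/m$. Its relaxation time $\tau$ is the least constant such that, for all functions $u$,
$$\operatorname{Var}_\mu(u)\le\frac\tau2\sum_{x,y}\mu(x)P_{\theta^*}(x,y)\bigl(u(x)-u(y)\bigr)^2.\tag{2}$$
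Finally, put
$$K=\frac{2m^2}{\sqrt{\min_x\mu(x)}},\qquad \Lambda=1+\log K.$$
When $\psi\equiv1$, we have $\Lambda=O(\log|\mathcal X|)$.

## 3. CONVERGENCE PROPERTY OF THE RECURSION

With wrong weights the chain may be exponentially slower than the ideal chain, so a run need not come close to equilibrium. The analysis rests on a quantity that behaves well regardless. Put
$$h=\theta-\theta^*,\qquad w_i=e^{h_i-\max_j h_j},\qquad W_i=w_iC_i.\tag{3}$$
Lemma 6 shows that the reweighted counts $W_i$ agree up to a constant factor and an additive error of order $\tau\Lambda$. This holds for every $\theta$, every starting point and every run length.

There are therefore two possibilities for a run. Either all $W_i$ are large and the update nearly corrects the weights, or the largest $e^{h_i}$ grows by a factor of at most about $1+\tau\Lambda/\alpha$. In the second case every other level may fall behind by this factor, while the most visited level gains a factor of at least $L/(m\alpha)$. Comparing the gain with the total loss leads to the threshold
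$$L_*(\alpha)=4m\alpha\Bigl(1+\frac{112\,\tau\Lambda}{\alpha}\Bigr)^m.\tag{4}$$

For $L\ge2L_*$, the initial error is forgotten within $O(m(1+\Delta_0))$ iterations. With high probability the remaining error is
$$O\bigl(\sqrt{m\tau\Lambda/L}+m\alpha/L\bigr).$$
This agrees with the observation in [3] that the final accuracy is governed by $L$. It also yields consistency when $L_t\to\infty$.

The prior count is usually regarded as a device for handling empty bins, but in (4) it determines the complexity. For fixed $\alpha$, the threshold grows like $\tau^m$. For $\alpha\ge112\,m\tau\Lambda$, it is at most $4em\alpha$. One need not know $\tau$ to benefit: the choice $\alpha_t=t+1$, $L_t=(t+1)^2$ also has polynomial running time.

A large prior count moves the algorithm toward CMC. Indeed, for $\alpha\gg L$ the increment in (1) is approximately $C_i/\alpha$, which is the CMC update with gain $L/\alpha$.

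## 4. EXAMPLES

The examples show that the exponential dependence in (4) is real. In each, the walker is held in a well behind a barrier whose height is set by another level. The recursion raises the well, but it also keeps raising the barrier. Examples 1 and 3 resemble Bouchaud's trap model [13], with trap depths generated by the algorithm itself.

**Example 1 (local moves, arbitrary run lengths).** Let $m=2k$, let $s\ge2$ be an integer, and let $\alpha>0$. Take a tree with a root $o$ and $k$ legs. Leg $j$ is the path
$$o,\ v_{j,1},\ v_{j,2},\dots,v_{j,k},\ v'_{j,k},\ v'_{j,k-1},\dots,v'_{j,j},\ z_j.$$
The leaves $z_j$ are called *wells*. Assign ranks
$$d(o)=1,\qquad d(v_{j,i})=d(v'_{j,i})=i,\qquad d(z_j)=j.$$
The well $z_j$ has energy $2j$, and any other vertex $v$ has energy $2d(v)-1$.

A configuration is a vertex $v$ together with a word of length $d(v)-1$ over an alphabet of $s$ letters. Its energy is that of $v$. The levels are the $m$ energy levels, and $\psi\equiv1$.

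Two configurations are neighbors if their vertices are adjacent and one word is a prefix of the other, equality included. A given neighbor is proposed with probability $1/2$ if either vertex is a well, and otherwise with probability
$$p=\frac1{m+3(1+\alpha)s^2}.$$
With the remaining probability the walker stays put. The proposal is symmetric, and a move changes the energy by at most two.

For $s=2$ and fixed $\alpha$, we have $\tau=O(m^4)$ and $\Lambda=O(m)$. Theorem 3 shows that, from flat weights and with continued runs, the error stays of order at least $m$ for exponentially many steps. The theorem covers constant and increasing run lengths, flatness criteria, and rules that know the exact weights. On the same system, Corollary 2 gives polynomial running time with a larger prior count.

**Example 2 (the critical exponent).** Let $T\ge1$. Take $2m$ states $z_j,y_j$, with indices modulo $m$, and set
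$$E_j=\{z_j,y_{j+1}\},\qquad\psi(z_j)=1,\qquad\psi(y_j)=1/T.$$
Let $q(z_j,y_j)=q(y_j,z_j)=1/2$ and $q(y_i,y_j)=1/(2m)$ for $i\ne j$, with the remaining probability on the diagonal. Here $T\le\tau\le6T$.

Fix $m$ and $\alpha$, use equilibrated runs of length $L=\lceil T^\lambda\rceil$, and let $T\to\infty$. If $0<\lambda<m$, Theorem 4 gives initial weights with $\Delta_0=O(\log T)$ from which, with high probability, the error does not decrease for $T^{c}$ iterations, for some $c>0$. If $\lambda>m$, Theorem 1 shows that a bounded number of iterations suffices whenever $\Delta_0=O(\log T)$. Thus the exponent $m$ in (4) is optimal.

**Example 3 (decreasing gains).** A natural remedy is to damp the update,
$$\theta_i^{(t+1)}=\theta_i^{(t)}+\delta_t\log\bigl(1+C_i^{(t)}/\alpha\bigr),\qquad\sum_t\delta_t=\infty,\quad\sum_t\delta_t^2<\infty.\tag{5}$$
See [12] for a numerical study of damped entropic sampling.

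Take the star with center $0$ and leaves $1,\dots,k$, where $k\ge2$. Each state is its own level, and $\psi\equiv1$. Let $q(0,j)=q(j,0)=1/k$, with the remaining probability on the diagonal. The eigenvalues of $q$ are $1$, $1-1/k$ and $-1/k$, so $\tau=k$.

With equilibrated runs, the sampling and gain hypotheses used for CMC in [3] hold exactly. Yet (5) can stay wrong forever, by a factor proportional to $L$. For instance, take $k=200$, $\alpha=0.1$ and $L=10^8$. If the center starts with a large enough $\theta_0$, then with high probability the estimated ratios are off by a factor of at least $5\times10^5$ at every iteration. So decreasing gains alone do not explain the convergence of CMC; the form of its update matters too.

These examples are worst-case constructions, and the constants are not optimized. We make no claim that the slowdown occurs for the Ising or Potts models. Our results also do not cover Berg's accumulative recursion [9], which pools the statistics of all previous runs.

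## APPENDIX A

Section A.1 states the theorems. Section A.2 proves a deviation inequality, and the remaining sections prove the theorems.

### A.1. Theorems for the Multicanonical Recursion

**Theorem 1.** *Let $L_t$ and $\alpha_t$ be deterministic. The first configuration of each run may be chosen in any way, depending on the past.*

*(i) Let $0<\epsilon\le1/2$, $\kappa\ge2$ and $L>0$. If $L_t\ge\max\{L,\ \kappa L_*(\alpha_t),\ 16m\alpha_t/\epsilon\}$ for all $t$, then for all $t\ge0$,*
$$P(\Delta_{t+1}>\epsilon)\le e^{\Delta_0}\kappa^{-t/m}+5mK\exp\Bigl(-\frac{\epsilon^2L}{448\,m\tau}\Bigr).\tag{6}$$

*(ii) If $\alpha_t$ is constant and $L_t\to\infty$, then $\Delta_t\to0$ in probability. If moreover $L_t/\log t\to\infty$, the convergence is almost sure.*

**Corollary 2.** *Let $0<\epsilon\le1/2$ and $0<\beta<1$, and put $L=448\,m\tau\epsilon^{-2}\log(10mK/\beta)$. Use either*

*(a) $\alpha_t=112\,m\tau\Lambda$ and $L_t=\lceil\max\{L,16m\alpha_t/\epsilon\}\rceil$, or*

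*(b) $\alpha_t=t+1$ and $L_t=(t+1)^2$.*

*Then there is $t_1$ such that $P(\Delta_t>\epsilon)\le\beta$ for every $t\ge t_1$. The total length of the first $t_1$ runs is bounded by a universal polynomial in $m,\tau,\Lambda,\Delta_0,1/\epsilon$ and $\log(1/\beta)$.*

A *stopping rule* decides after each step whether to end the current run. It may use the whole past, knowledge of the system, and independent randomness.

**Theorem 3.** *For every $\alpha_0>0$ there are $\gamma>0$ and $m_0$ with the following property. Let $m\ge m_0$ be a multiple of $16$, let $s\ge2$ be an integer, and let $\alpha\ge\alpha_0$. The system of Example 1 satisfies*
$$\tau\le2m^3\bigl(m+3(1+\alpha)s^2\bigr),\qquad\Lambda=O(m\log s).$$
*Apply (1) with prior count $\alpha$, initial weights $\theta^{(0)}=0$, any initial configuration, continued runs and any stopping rule. With probability at least $1-4\cdot2^{-\gamma m}$,*
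$$\Delta_t\ge\gamma m\log s$$
*for every $t\le e^{\gamma m}$ such that $L_0+\dots+L_{t-1}\le s^{\gamma m}$.*

**Theorem 4.** *The system of Example 2 satisfies $T\le\tau\le6T$. Apply (1) with constant $L$ and $\alpha$ and with equilibrated runs. Put $\rho=(1+L/\alpha)^{1/m}$ and start from $\theta_j^{(0)}=j\log\rho$, $1\le j\le m$. Then for every $n$,*
$$P\bigl(\Delta_t=(m-1)\log\rho\ \text{ for all }t\le n\bigr)\ge1-n\Bigl(\frac1\rho+\frac{1+\alpha\rho}{T}\Bigr).$$

**Theorem 5.** *In Example 3, apply (5) with positive deterministic gains and equilibrated runs of a constant length $L$ satisfying*
$$k\le L\le\alpha\bigl((1+1/\alpha)^{k/23}-1\bigr).$$
*For every $\beta>0$ there is $D$ such that, if $\theta_0^{(0)}-\theta_j^{(0)}\ge D$ for all leaves $j$, then*
$$P\bigl(\Delta_t\ge\log(L/k)\ \text{ for all }t\bigr)\ge1-\beta.$$

### A.2. A Deviation Inequality That Is Uniform in the Weights

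The proof below combines the Feynman–Kac approach to Bernstein inequalities [14] with a comparison of Dirichlet forms in the manner of Holley and Stroock [15]. We use an optimal stopping function in place of the usual eigenfunction. This makes the bound independent of $\theta$ and of the run length.

**Lemma 6.** *Fix $\theta$ and define $w$ by (3). Let $X_1,X_2,\dots$ be a chain with kernel $P_\theta$ and any initial distribution, and put $W_i(n)=w_i\,\#\{l\le n:X_l\in E_i\}$. For $0<\zeta\le1$ and $r\ge0$,*
$$P\Bigl(W_j(n)<(1-\zeta)W_i(n)-\frac{7\tau r}{\zeta}\ \text{ for some }n,i,j\Bigr)\le Ke^{-r}.$$

**Proof.** Write $P=P_\theta$ and regard $w$ as a function on $\mathcal X$. The measure $\nu=\mu/w$ is proportional to $f_\theta$, and $\nu\ge\mu$. For $x\ne y$,
$$\nu(x)P(x,y)=\min\{\nu(x)q(x,y),\nu(y)q(y,x)\}\ge\mu(x)P_{\theta^*}(x,y).$$
By (2), every function $v$ therefore satisfies
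$$\sum_x\nu(x)v(x)\,(I-P)v(x)\ge\operatorname{Var}_\mu(v)/\tau.\tag{7}$$

Fix $i\ne j$, and put
$$f=(1-\zeta)1_{E_i}-1_{E_j},\qquad F=\frac{\zeta}{7\tau}\,wf.$$
Define $u_0=1$ and $u_{n+1}=\max\{1,e^FPu_n\}$. This sequence is nondecreasing. Induction on $n$, conditioning on $X_2$, gives for all real $r$
$$P\Bigl(\max_{0\le n'\le n}\sum_{l=1}^{n'}F(X_l)\ge r\Bigm|X_1=x\Bigr)\le e^{-r}u_n(x).\tag{8}$$

It remains to bound $u=u_n$. Put $v=u-1\ge0$. At points where $v>0$, we have $u\le e^FPu$, and hence
$$(I-P)v\le(1-e^{-F})u\le Fu.$$
Multiply by $\nu v$ and sum over $\mathcal X$. With $\sigma^2=\operatorname{Var}_\mu(v)$, inequality (7) gives
$$7\sigma^2/\zeta\le\mu\bigl(f(v+v^2)\bigr).\tag{9}$$

Let $b=\zeta/m$ and $\bar v=\mu(v)\ge0$. We have $\mu(f)=-b$, $\mu(f^2)\le2b/\zeta$ and $f\le1$. Expanding around $\bar v$ and applying the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
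$$\mu\bigl(f(v+v^2)\bigr)\le-b\bar v^2+(1+2\bar v)\sqrt{2b/\zeta}\;\sigma+\sigma^2\le\frac b2-\frac b2\bar v^2+\frac{6\sigma^2}\zeta.$$
Together with (9), this gives $\bar v^2+2\sigma^2/(\zeta b)\le1$, so $\mu(v^2)\le1$. Thus $u_n(x)\le2/\sqrt{\mu(x)}$ for all $n$. Let $n\to\infty$ in (8) and sum over the pairs $(i,j)$. □

### A.3. Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** We use the potential
$$V=\sum_{j=1}^mV_j,\qquad V_j=\log^+\frac1{4w_j}.$$
It vanishes exactly when all $w_j\ge1/4$, and it is at most $m$ times the current error.

*(i) One iteration.* Consider a run of length $L'$ with prior count $\alpha$. Other primed quantities refer to values after the update. Put
$$W=\max_iW_i,\qquad z=W/\alpha,\qquad\xi=\frac{\bigl(\tfrac34W-\min_jW_j\bigr)^+}{28\tau},\qquad A=112\,\tau\xi.$$
By Lemma 6 with $\zeta=1/4$, conditionally on the past, $P(\xi>r)\le Ke^{-r}$. In particular $E\xi\le\Lambda$.

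If $W\ge A$, then $\min_jW_j\ge W/2$. Also, $w'_j$ is proportional to $w_j+W_j/\alpha$, so
$$w'_j\ge\frac{w_j+W_j/\alpha}{1+z}.\tag{10}$$
If $W\ge\max\{A,\alpha\}$, it follows that all $w_j'\ge1/4$, and $V'=0$.

Suppose instead that $W<\max\{A,\alpha\}$, and put $M=\alpha+A$. If $W<A$, then (10) gives $w_j'\ge w_j\alpha/M$. If $W\ge A$, it gives $w_j'\ge\min\{w_j,1/2\}$. In both cases
$$V_j'\le V_j+\log(M/\alpha)\qquad\text{for all }j.$$

Let $i$ be a most visited level, so that $C_i\ge L'/m$. Then $w_i\le mM/L'$, whence $V_i\ge\log(L'/(4mM))$. Since $1+z\le2M/\alpha$, (10) also gives $w_i'\ge w_iL'/(2mM)$. These two bounds imply
$$V_i'\le V_i-\log\frac{L'}{4mM}.$$
Summing over the levels, we conclude that in all cases
$$V'=0\qquad\text{or}\qquad e^{V'/m}\le e^{V/m}\Bigl(\frac{4m\alpha}{L'}\Bigr)^{1/m}\Bigl(1+\frac{112\,\tau\xi}\alpha\Bigr).\tag{11}$$

*(ii) Contraction.* Assume $L'\ge\kappa L_*(\alpha)$. By (11) and $E\xi\le\Lambda$,
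$$E\bigl[e^{V'/m};V'>0\bigr]\le\kappa^{-1/m}e^{V/m}.$$

When $V=0$, a better bound holds. In that case $W\ge L'/(4m)\ge\alpha$, so $V'>0$ forces $\xi>r_1:=L'/(448m\tau)$. For $c=112\tau/\alpha$,
$$E[1+c\xi;\ \xi>r_1]\le Ke^{-r_1}\bigl(1+c(1+r_1)\bigr)\le2Ke^{-r_1/2}(1+c\Lambda).$$
Let $V^{(t)}$ be the potential of $\theta^{(t)}$ and put $U_t=E[e^{V^{(t)}/m};V^{(t)}>0]$. The two cases give
$$U_{t+1}\le\kappa^{-1/m}U_t+2Ke^{-L_t/(896m\tau)}.\tag{12}$$
We have $U_0\le e^{\Delta_0}$ and $1-2^{-1/m}\ge1/(2m)$. Under the hypotheses of the first assertion, therefore,
$$P(V^{(t)}>0)\le U_t\le e^{\Delta_0}\kappa^{-t/m}+4mKe^{-L/(896m\tau)}.\tag{13}$$

*(iii) Accuracy.* Suppose that $V^{(t)}=0$, so that $W\ge L_t/(4m)$. Take $\zeta=\epsilon/4$ and $r=\epsilon^2L_t/(448m\tau)$. Then $7\tau r/\zeta\le\zeta W$. Also $\alpha_t\le\zeta W$, because $L_t\ge16m\alpha_t/\epsilon$.

By Lemma 6, outside an event of probability $Ke^{-r}$, all the numbers $\alpha_tw_j+W_j$ lie between $(1-2\zeta)W$ and $(1+\zeta)W$. Then
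$$\Delta_{t+1}\le\log\frac{1+\zeta}{1-2\zeta}\le\epsilon.$$
Hence
$$P(\Delta_{t+1}>\epsilon)\le U_t+Ke^{-\epsilon^2L_t/(448m\tau)}.\tag{14}$$
Combining (13) and (14) proves (6).

For the second assertion, fix $\epsilon$. Inequalities (12), with $\kappa=2$, and (14) hold for all large $t$. Each $U_t$ is finite, since the increments in (1) are bounded. If $L_t\to\infty$, the right side of (14) tends to zero. If $L_t/\log t\to\infty$, it is summable, and the Borel–Cantelli lemma applies. □

**Proof of Corollary 2.** If $\alpha\ge112m\tau\Lambda$, then $2L_*(\alpha)\le8em\alpha\le16m\alpha/\epsilon$. In case (a), apply (6) with $\kappa=2$. Each term is at most $\beta/2$ once $t\ge2m(\Delta_0+\log(2/\beta))$.

In case (b), the same hypotheses hold from iteration
$$t_0=\bigl\lceil\max\{112m\tau\Lambda,\ 16m/\epsilon,\ \sqrt L\}\bigr\rceil$$
onward. Deterministically, $\Delta_{t_0}\le\Delta_0+t_0\log(1+t_0)$. Apply (6) conditionally on the first $t_0$ iterations. □

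### A.4. Proof of Theorem 3

We use two standard facts about a reversible chain with vertex weights $\nu$ and conductances $\nu(u)P(u,v)$; see [16, Chs. 9–10]. Let $R(u,v)$ denote effective resistance. Starting at $u$, the probability of reaching $v$ before returning to $u$ is $1/(\nu(u)R(u,v))$. The expected time to reach $v$ is at most $R(u,v)\sum_{u'}\nu(u')$.

**Proof.** Put
$$a=\log(1+1/\alpha_0),\qquad\gamma=\frac{10^{-5}}{1+a},\qquad\ell=\gamma m\log s,\qquad N=\lfloor e^\ell\rfloor.$$
We take $m_0$ large in terms of $\alpha_0$. In particular, $\ell\ge\log m\ge1$.

*(i) The network.* The transition probabilities between vertices do not depend on the word, so it suffices to follow the vertex. Define the *height*
$$\eta(v)=\theta(v)-(d(v)-1)\log s,$$
and let $G$ be the largest height of a vertex that is not a well. By (1), all heights and $G$ are nondecreasing in time.

For fixed $\theta$, the vertex chain is reversible with weights $\nu=e^{-\eta}$. An edge $\{u,v\}$ that contains no well, with $d(v)\ge d(u)$, has resistance
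$$p^{-1}\max\bigl\{e^{\eta(v)},\ s^{d(u)-d(v)}e^{\eta(u)}\bigr\}.$$
An edge $\{u,z_j\}$ has resistance $2\max\{e^{\eta(u)},e^{\eta(z_j)}\}$.

Under the exact weights, $e^{\eta(v)}$ is the number of vertices having the energy of $v$. This number is $1$ for a well and at most $m$ otherwise. Thus every edge has resistance at most $m/p$, a leg has at most $m+1$ edges, and $\sum\nu=m$. The expected time to reach $o$ is therefore at most $2m^3/p$.

The root carries a single configuration. Since $\operatorname{Var}_\mu(u)\le\mu((u-u(o))^2)$, the relaxation time is at most the spectral radius of the Green matrix of the chain killed at $o$. This is at most the largest row sum, which is the largest expected hitting time. Hence $\tau\le2m^3/p$. Also $\min\mu\ge m^{-2}s^{-k}$, which gives the bound on $\Lambda$.

Call a well $z$ *deep* if $\eta(z)\le G-2\ell$, and *high* if $\eta(z)>G+2\ell$. If some well is deep, the error is at least $2\ell-\log m\ge\ell$. We will show that, with the stated probability, at least $k/2$ wells are deep throughout the period in question.

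Initially $G=0$ and $\eta(z_j)=-(j-1)\log s$. So no well is high, and the $7k/8$ wells with $j>k/8$ are deep.

For any $\theta$, let $R=R(o,v_{j,k})$, which does not depend on $j$, and let $R_j=R(o,z_j)$. Every rank occurs on the path to $v_{j,k}$, so $R_j\ge R\ge e^G/p$. If $z_j$ is deep, then $R_j\le4R$: the edge $\{v_{j,k},v'_{j,k}\}$, the returning path and the last edge each contribute at most $R$.

Started at $o$, the chain reaches $z_j$ first among the wells with probability proportional to $1/R_j$. For fixed weights we obtain the following.

- (F1) If at least $k/2$ wells are deep, the first well reached from $o$ is deep with probability at least $1/8$.
- (F2) From a deep well, the probability of reaching $o$ before returning is at most $e^{-2\ell}$.
- (F3) A given step enters a high well with probability at most $e^{-2\ell}$. At a high well, the walker leaves with probability $1/2$ per step.

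*(ii) Three exceptional events.* Count Metropolis steps by $n$. "Time $n$" is the moment after step $n$ and after any update that follows it. We suppress updates after time $N$, which does not affect the assertion and makes all hitting times below finite.

Consider the following events, each beginning at some time $n<N$.

- $B_1$: the walker goes from a deep well to $o$, without returning to the well and with no update on the way.
- $B_2$: the walker enters a high well.
- $B_3$: the walker stays at a well for $\lceil3\ell\rceil$ consecutive steps during which the well is high.

A path without updates has probability at most its probability under the fixed kernel. So (F2), (F3) and a union bound give $P(B_i)\le e^{-\ell}$ for $i=1,2,3$.

Outside $B_2\cup B_3$, every well satisfies, up to time $N$,
$$\eta(z)\le G+(3+4a)\ell.\tag{15}$$
To see this, consider the update at which $z$ most recently became high. Just after it,
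$$\eta(z)-G\le2\ell+\log(1+N/\alpha)\le3\ell+a.$$
While $z$ remains high it is not entered, so it is counted at most $3\ell$ more times. Each count raises its height by at most $a$. This proves (15).

*(iii) The barrier keeps rising.* Let $S_1$ be the first time at $o$. Let $T_i$ be the first time after $S_i$ at a well, and let $S_{i+1}$ be the first time after $T_i$ at $o$. *Cycle* $c\ge1$ is the interval $(S_{2c-1},S_{2c+1}]$. A cycle visits at most two wells, and at most one well is visited before $S_1$.

Choose a rank $i^*$ at which $G$ is attained at time $S_{2c-1}$. The walker must visit some $v_{j,i^*}$ before time $T_{2c-1}$. Call cycle $c$ *successful* if both of the following hold.

- (I) The first such visit lasts for at least $\alpha s$ counted samples.
- (II) Either an update occurs in $(S_{2c},T_{2c})$, or the well reached at $T_{2c}$ was deep at time $S_{2c}$.

Whatever the weights, the walker leaves $v_{j,i^*}$ with probability at most $(s+1)p$ per step. Thus (I) has conditional probability at least $1-(s+1)p\alpha s\ge1/2$. If at least $k/2$ wells are deep at time $S_{2c}$, then (II) has conditional probability at least $1/8$ by (F1), whatever the stopping rule.

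Let $\chi_c=1$ if (I) holds and, in addition, either (II) holds or fewer than $k/2$ wells are deep at time $S_{2c}$. Otherwise let $\chi_c=0$. Given the past at time $S_{2c-1}$, we have $\chi_c=1$ with probability at least $1/16$.

Put $J=k/8$ and $c_{\max}=J(\lfloor e^{\gamma m}\rfloor+1)$. Let $B_4$ be the event that, among the first $c_{\max}$ cycles, some $J$ consecutive cycles have $\sum\chi_c<J/32$. The Azuma–Hoeffding inequality gives, for large $m$,
$$P(B_4)\le c_{\max}e^{-J/512}\le2^{-\gamma m}.$$

Outside $B_1$, a successful cycle completed by time $N$ contains an update in $(S_{2c},S_{2c+1})$. By the end of that cycle, every sample up to time $S_{2c}$ has therefore entered the weights. For nonnegative $x_l$,
$$\sum_l\log(1+x_l)\ge\log\Bigl(1+\sum_lx_l\Bigr).$$
So (I) raises the height at rank $i^*$ by at least $\log(1+s)$, however its samples are divided among runs. We conclude that
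$$G\text{ increases by at least }\log s\text{ during each such cycle.}\tag{16}$$

*(iv) Induction.* Work outside $B_1\cup\dots\cup B_4$, a union of probability at most $4\cdot2^{-\gamma m}$. We claim that at least $k/2$ wells are deep at every time $n\le N$ by which at most $e^{\gamma m}$ updates have occurred.

Assume this at all earlier times. Let $n$ belong to cycle $c$, with $c=0$ if $n\le S_1$. By the induction hypothesis, each earlier cycle $c'$ with $\chi_{c'}=1$ was successful and contained an update. If $c>c_{\max}$, there would have been more than $e^{\gamma m}$ updates. Hence $c\le c_{\max}$.

If $c\le J$, at most $2J+1$ wells have been visited. An initially deep well that has not been visited is still deep. So at least $7k/8-2J-1\ge k/2$ wells are deep.

If $c>J$, at least $J/32=m/512$ of the cycles $c-J,\dots,c-1$ were successful. Let $z$ be a well not visited in cycles $c-J,\dots,c$ up to time $n$. At the end of the first of those successful cycles, all samples of $z$ have entered the weights, and (15) holds. From then until time $n$, the height of $z$ is constant. Meanwhile, by (16), $G$ increases by at least
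$$(m/512-1)\log s\ge5(1+a)\ell\ge(3+4a)\ell+2\ell.$$
Thus $z$ is deep at time $n$. There are at least $k-2J-2\ge k/2$ such wells. This proves the claim and the theorem. □

### A.5. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** All $g_j$ are equal. The ideal measure gives mass $\mu_y=1/(m(T+1))$ to each $y_j$ and mass $T\mu_y$ to each $z_j$. For a function $u$, let $\bar u$ be the average of the values $u(y_j)$, and put
$$Q=\sum_j\bigl(u(z_j)-u(y_j)\bigr)^2+\sum_j\bigl(u(y_j)-\bar u\bigr)^2.$$
The Dirichlet form of $u$ is $\mu_yQ/2$, and $\operatorname{Var}_\mu(u)\le(2T+1)\mu_yQ$. Hence $\tau\le6T$. Taking $u=1_{\{z_1\}}$ gives $\tau\ge T$.

With $\theta_j=j\log\rho$, the run starts at $z_1$ with probability at least $(1-1/T)(1-1/\rho)$. The only neighbor of $z_1$ is $y_1\in E_m$, so each step leaves $z_1$ with probability at most $\rho^{1-m}/T$. Since $L\le\alpha\rho^m$, the whole run is spent at $z_1$ except with probability at most $1/\rho+(1+\alpha\rho)/T$.

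On that event, the update produces
$$\theta=(m+1,2,3,\dots,m)\log\rho.$$
Up to a constant, this is a cyclic shift of the initial vector. The system is invariant under cyclic shifts, so the argument repeats. A union bound completes the proof. □

**Proof of Theorem 5.** Write
$$\phi(n)=\log(1+n/\alpha),\qquad d_j=\theta_0-\theta_j,\qquad b=\log(L/k)\ge0.$$
The hypothesis on $L$ says that $\phi(L)\le k\phi(1)/23$. All $g_i$ are equal, so it suffices to show that every $d_j$ stays at least $b$.

Suppose that all $d_j\ge b$, and put $Z=1+\sum_je^{d_j}$. The run is stationary. From the center it moves to a uniformly chosen leaf, and it leaves leaf $j$ with probability $e^{-d_j}/k\le1/L$ per step. Decomposing according to the last visit to the center,
$$P(C_0\ge1)\ge\frac LZ\Bigl(1-\frac1L\Bigr)^{L-1}\ge\frac L{eZ}.$$
A leaf is visited only if the run starts there or enters it from the center. If $d_j\le b+2$, then
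$$P(C_j\ge1)\le\frac{e^{d_j}+L/k}Z\le\frac{(e^2+1)L}{kZ}.$$
Since $e(e^2+1)<23$, such a leaf satisfies
$$E\bigl[\phi(C_0)-\phi(C_j)\bigr]\ge\frac LZ\Bigl(\frac{\phi(1)}e-\frac{(e^2+1)\phi(L)}k\Bigr)\ge0.\tag{17}$$

The increment of $d_j$ at iteration $t$ is $\delta_t(\phi(C_0)-\phi(C_j))$, which is at most $\delta_t\phi(L)$ in absolute value. Choose $t_0$ so that $\delta_t\phi(L)\le1$ for $t\ge t_0$ and
$$4k\phi(L)^2\sum_{t\ge t_0}\delta_t^2\le\beta.$$
By Kolmogorov's maximal inequality, with probability at least $1-\beta$ the martingale parts of all the $d_j$, started at $t_0$, remain in $(-1/2,1/2)$. Work on this event, and take
$$D=b+2+\phi(L)\sum_{t<t_0}\delta_t.$$
Then all $d_j^{(t)}\ge b+2$ for $t\le t_0$.

Suppose that $t_2$ is the first time at which some $d_j$ is below $b$. Let $t_1\in[t_0,t_2)$ be the last earlier time with $d_j^{(t_1)}\ge b+2$. Then $d_j^{(t_1+1)}\ge b+1$. By (17), the conditional drift of $d_j$ is nonnegative at every iteration strictly between $t_1$ and $t_2$. The martingale part changes by less than $1$ over this interval. Hence $d_j^{(t_2)}>b$, a contradiction. □
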